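# A square-root bound for an online generalized set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized set covering problem of Chen and Ding, each of $n$ sets is priced by a weighted set, and a cover pays for the union of its prices. Their greedy algorithm covers $p$ unit-weight elements within a factor $p$ of the optimum. We ask what can be guaranteed when the elements arrive one at a time and each must be covered on arrival. The prices are known, the input is fixed in advance, and running time is not restricted. We give a randomized algorithm with ratio $O(\sqrt{p\log n})$. For every fixed $\varepsilon>0$, this is optimal up to a constant factor when $p^\varepsilon\le\log n\le p$. The exponent $1/2$ of $p$ cannot be lowered at the expense of any fixed power of $\log n$. If the elements arrive in uniformly random order, a second algorithm has ratio $O(\log np)$.

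**Keywords:** Set cover, Online algorithm, Submodular cost, Competitive ratio.

## 1 Introduction

This paper measures how much it costs, in the generalized set covering problem (GSCP) of Chen and Ding [5], not to know the elements beforehand. Theorem 1 gives an upper bound, and Theorem 2 gives a lower bound that matches it when there are many sets. Theorem 3 shows that most of the loss is due to the order of arrival.

We begin with notation. Throughout, $\log$ has base 2 and $[n]=\{1,\dots,n\}$, where $n\ge2$. Let $S_1,\dots,S_n$ be sets whose union $S$ has $p$ elements. Let $W$ be a finite set with a weight function $c:W\to R_+$, and let $\mathcal W=\{W_1,\dots,W_n\}$ be a collection of subsets of $W$. For $A\subseteq[n]$ and $i\in[n]$, put

$$f(A)=c\Big(\bigcup_{j\in A}W_j\Big),\qquad f(i\mid A)=f(A\cup\{i\})-f(A).$$

We call $f(A)$ the *cost* of $A$. The *list* of an element $x$ is $L(x)=\{i:x\in S_i\}$, and $A$ is a *cover* if it meets every list. The least cost of a cover of an instance $I$ is $Opt(I)$. Element weights and partial covers are also allowed in [5]. We treat only full covers and give every element weight 1.

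In this setting, the greedy algorithm **GSCA** of [5] has ratio $p$. The same ratio is achieved by a rule that sees only one element at a time: cover that element as cheaply as possible, which costs at most $Opt(I)$.

Section 4.1 of [5] suggests running **GSCA** on the collections $\mathcal S^t$ and $\mathcal W^t$ of all unions of $t$ sets. When $j$ elements remain, one such union covers at least $\min\{j,t\}$ of them for at most $Opt(I)$. The ratio therefore falls to at most $\sum_{j=1}^p1/\min\{j,t\}\le p/t+\ln t$. (So this modification does improve the bound, despite the remark ending that section.) The gain appears to depend on seeing many elements together. We ask how much of it survives when they are seen one by one.

**Online GSCP:** *Given $(W,\mathcal W,c)$, receive the lists $L(x_1),L(x_2),\dots$ in turn. Maintain a set $A\subseteq[n]$, from which nothing may be removed, that meets each list before the next one is shown. Minimize the final cost $f(A)$.*

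An algorithm may be randomized and may use any amount of time. It is not told $p$. The input does not depend on its random choices. Let $R(p,n)$ be the infimum of the numbers $\rho$ with the following property: for every $(W,\mathcal W,c)$ with at most $n$ sets, some online algorithm has expected cost at most $\rho\cdot Opt(I)$ on all inputs $I$ with at most $p$ elements. We have seen that $R(p,n)\le p$.

It is well known that deterministic algorithms cannot beat $p$ when $n\ge p$. Take the $W_i$ to be disjoint singletons of weight 1, and let each list consist of all indices not yet selected.

The offline full-cover problem is also known as red-blue set cover [3, 6]. For numerical weights, that is, for disjoint $W_i$, the online problem has a randomized $O(\log n\log p)$-competitive algorithm [1, 2]. Kesselheim, Molinaro, Patton, and Singla [12] obtained polylogarithmic ratios for symmetric norms and certain convex costs. For submodular costs, Koufogiannakis and Young [13] obtained a ratio equal to the largest length of a list, which may be $n$.

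The closest earlier result is due to Hoppenworth, Long, Mahabadi, and Tarnawski [11, Corollary 1.3]. For costs of the present kind, they proved a lower bound $\exp(\Omega(\sqrt{\log N}))$ in terms of the instance size $N$. This excludes polylogarithmic ratios, but it does not determine the dependence on $p$. We determine the exponent of $p$, when factors polylogarithmic in $n$ are allowed.

Section 2 presents two randomized online algorithms, **OGSCA** and **RGSCA**. Neither is claimed to run in polynomial time.

**Theorem 1.** *For every instance $I$ with $p$ elements and $n$ sets, and for every order of arrival,*

$$E[OGSCA(I)]\le 80\sqrt{p\log n}\cdot Opt(I).$$

Our main result is the following converse.

**Theorem 2.** *Let $p$ be sufficiently large, let $(\log p)^4\le\log n\le p$, and put $\mu=\log p/\log\log n$. Then*

$$R(p,n)\ge\frac{\sqrt{p\log n}}{1536\,(16\mu)^{2\mu}}.$$

*This holds even if $c\equiv1$ and all the $W_i$ have the same size.*

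**Remark 1.** If $\log n\ge p^\varepsilon$, then $\mu\le1/\varepsilon$. Since $R(p,n)$ is nondecreasing in $n$, the two theorems give

$$R(p,n)=\Theta\big(\min\{p,\sqrt{p\log n}\}\big)\qquad\text{whenever }\log n\ge p^\varepsilon,$$

with constants depending only on $\varepsilon$. In this range, an online algorithm can match the offline ratio $p/t$, up to a constant, until $t$ reaches about $\sqrt{p/\log n}$, and no further.

If $\log n\ge(\log p)^C$ for a fixed $C\ge4$, then $(16\mu)^{2\mu}\le p^{2/C}$ for large $p$, and so

$$R(p,n)\ge p^{1/2-2/C}.$$

Hence no online algorithm has ratio $O(p^{1/2-\varepsilon}(\log n)^a)$, for any fixed $\varepsilon>0$ and $a$. As a function of instance size alone, Theorem 2 does not improve on [11].

**Theorem 3.** *If the $p$ elements of an instance $I$ with $n$ sets arrive in uniformly random order, then*

$$E[RGSCA(I)]=O(\log np)\cdot Opt(I),$$

*where the expectation is over both the order and the choices of the algorithm.*

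**Remark 2.** Gupta, Kehne, and Levin [9] proved the bound of Theorem 3 for numerical weights, with a polynomial time algorithm. Our proof follows their "learn or cover" scheme. The proofs of Theorems 1 and 3 apply unchanged to every nondecreasing submodular $f$ with $f(\varnothing)=0$.

After describing the algorithms in Section 2, we prove the theorems in Section 3. Section 4 lists what remains open.

## 2 Algorithms OGSCA and RGSCA

Suppose we know a bound $V$ on the optimum. After fewer than $t$ well-chosen sets of an optimal cover have been paid for, each of its other sets costs at most $V/t$ more. This threshold argument is standard for submodular functions; see, for example, [8]. We therefore treat the members of $\mathcal W^t$ as guesses at the shared part of the optimal cost, and follow a random guess until an element refutes it.

**FOLLOW** $(V,t)$:

**Step 0. Initialize.** Set $A\leftarrow\varnothing$. The *candidates* are the sets $B\subseteq[n]$ with $|B|<t$ and $f(B)\le V$. Arrange them in uniformly random order.

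**Step 1. Delete.** Receive the next element $x$. Delete every candidate $B$ such that $f(i\mid B)>V/t$ for all $i\in L(x)$. If no candidate remains, stop.

**Step 2. Select.** Let $B$, the *leader*, be the first remaining candidate. Choose $i\in L(x)$ with $f(i\mid B)\le V/t$. Set $A\leftarrow A\cup B\cup\{i\}$ and return to Step 1.

For random order, we use all thresholds at once. We may assume that $f$ is not identically zero. Let $\delta$ be the least positive value taken by $f(i\mid A)$. Put $\theta_j=2^{-j}V$, and fix $J\ge1$ with $\theta_J\le\delta/2$.

A *chain* of depth $j$, where $0\le j\le J$, is a sequence $\varnothing=B_0\subseteq B_1\subseteq\dots\subseteq B_j\subseteq[n]$ such that $f(B_j)\le V$ and the *slack*

$$\beta=1-\sum_{l=1}^j2^{-l}|B_l-B_{l-1}|$$

is nonnegative. Under extension, the chains form a rooted tree whose leaves all have depth $J$. A chain of depth $j$ *serves* $x$ if $f(i\mid B_j)\le\theta_j$ for some $i\in L(x)$. An element is *eligible* if the root serves it.

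Every leaf is either alive or dead. Give each chain $v$ a weight $z(v)$, which is 1 for a living leaf, 0 for a dead leaf, and otherwise

$$z(v)=\Big(\sum_{u\text{ a child of }v}z(u)\Big)^{1/2}.\tag{1}$$

A *random descent* walks from the root to a leaf, choosing each child with probability proportional to its weight. These weights are in the spirit of chained exponential weights in online learning [4].

**SAMPLE** $(V)$:

**Step 0. Initialize.** Set $A\leftarrow\varnothing$ and declare all leaves alive.

**Step 1. Select.** If the root has weight 0, stop. Otherwise, receive the next eligible element $x$, ignoring all others. Compute $\kappa(x)=\min_{i\in L(x)}f(i\mid A)$, which is at most $V$, and add a minimizing index to $A$. Make a random descent. Independently, with probability $\kappa(x)/V$, add to $A$ the last set $B_J$ of the leaf reached.

**Step 2. Update.** For every chain that does not serve $x$, declare all leaves of its subtree dead. Recompute the weights and return to Step 1.

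The unknown parameters are removed by doubling. When $x_j$ arrives, both algorithms compute the least cost $v_j$ of covering $x_1,\dots,x_j$. If $v_j=0$, they select a cover of cost 0. Otherwise, let $V$ and $P$ be the least numbers of the form $2^a$, with $a$ an integer, such that $V\ge v_j$ and $P\ge j$.

- **OGSCA** keeps one copy of **FOLLOW**$(V,\lceil\sqrt{P/\log n}\,\rceil)$ for each pair $(V,P)$.
- **RGSCA** keeps one copy of **SAMPLE**$(V)$ for each $V$.

The algorithm feeds the current copy those of $x_1,\dots,x_j$ that it has not yet seen, and then selects everything that this copy has selected.

**Proposition.** *Both algorithms cover every element on its arrival.*

**Proof.** Suppose $v_j>0$, and let $K$ cover $x_1,\dots,x_j$ with $f(K)\le V$. To *saturate* a set $B\subseteq K$ at $\theta>0$, add indices $i\in K$ with $f(i\mid B)>\theta$, one at a time, until there are none. Afterwards, each of the first $j$ lists contains an index $i$ with $f(i\mid B)\le\theta$. Every addition raises $f(B)$ by more than $\theta$, while $f(B)$ never exceeds $V$.

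Saturating $\varnothing$ at $V/t$ thus gives a candidate that none of $x_1,\dots,x_j$ deletes. So **FOLLOW** covers all these elements.

Saturating successively at $\theta_1,\dots,\theta_J$ gives sets $B_1,\dots,B_J$ with $\sum_l\theta_l|B_l-B_{l-1}|\le V$. They form a leaf that stays alive, so the root keeps positive weight. All of $x_1,\dots,x_j$ are eligible, since $f(K)\le V$. So **SAMPLE** covers them as well. ∎

## 3 Proofs of the theorems

We start with Theorem 1.

**Proof.** Run **FOLLOW**$(V,t)$ on a fixed sequence of at most $P$ elements. There are $N\le2n^{t-1}$ candidates, and their deletion times do not depend on the random order. Number them by nonincreasing deletion time, beginning with those never deleted.

Whenever candidate $l$ is present, so are candidates $1,\dots,l-1$. It can therefore become the leader only if it precedes all of them in the random order, which has probability $1/l$. The expected number of distinct leaders is at most

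$$\sum_{l=1}^N\frac1l\le1+\log N\le2+(t-1)\log n.$$

Each leader costs at most $V$, once. Each index $i$ chosen in Step 2 adds at most $V/t$. Thus the expected cost is at most

$$\big(P/t+2+(t-1)\log n\big)V.\tag{2}$$

For $t=\lceil\sqrt{P/\log n}\,\rceil$, this is at most $4V\sqrt{P\log n}$.

The cost of **OGSCA** is at most the sum of the costs of its copies, all of which have $V<2\,Opt(I)$ and $P<2p$. The possible values of $V$ sum to at most $4\,Opt(I)$, and those of $\sqrt P$ sum to at most $5\sqrt p$. The theorem follows. ∎

We turn to Theorem 2. The optimal cover will pay for the graph of one hidden polynomial, which is disclosed gradually. The use of a hidden low-degree polynomial against online algorithms goes back to [11]. To reach $\sqrt{p\log n}$, we make the algorithm pay a constant fraction of the size of this graph, on average, for each single bit disclosed.

Two algebraic facts make this possible. Claim 1 is a sparse variant of the random construction of subspace evasive sets (see [7]). Claim 2 counts zeros of a determinant with multiplicity, much as in [10].

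**Proof.** We first fix the parameters. Let $\nu=\min\{\log n,\,p/16\}$. Then $\nu\ge(\log n)/16$ and, as $p$ is large, $\nu\ge(\log p)^4$.

Let $m\ge2$ be the least integer with $(p/\nu)^{1/(2m-2)}\le\nu^{1/3}$. If $\nu=p/16$, then $m=2$. Otherwise, $m\le2+\frac32(\mu-1)$. In both cases $m\le2\mu$, because $\mu\ge1$.

The number $(p/\nu)^{1/(2m-2)}$ is at least 4 if $m=2$. If $m\ge3$, it exceeds $\nu^{1/6}$, by the minimality of $m$. Let $q$ be the largest power of 2 not exceeding this number. Then

$$4\le q\le\nu^{1/3},\qquad \nu q^{2m-2}\le p<\nu(2q)^{2m-2}.\tag{3}$$

Let $F$ be the field with $q$ elements, and put

$$D=q/4,\qquad h=\lceil D/m\rceil,\qquad U=p^2,\qquad w=\lceil\log(6U)\rceil,\qquad s=q+w.$$

Let $b$ be the largest multiple of $2w$ not exceeding $\nu/(4q)$, and let $r=\lceil4b/\log q\rceil$. We have $\nu/q\ge\nu^{2/3}$, whereas $w=O(\nu^{1/4})$ and $s\log(Uq)=O(\nu^{7/12})$. Hence, for large $p$,

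$$\frac{\nu}{8q}\le b\le\frac{\nu}{4q},\qquad (Uq)^s\le2^b,\qquad 2^{4b}\le q^r\le2^{5b}.\tag{4}$$

A *short combination* of some vectors of $F^r$ is a linear combination of at most $s$ of them. The zero vector always counts as one.

**Claim 1.** There is a map $\phi:\{0,1\}^b\to F^r$ with the following property. For any $u$ vectors of $F^r$, where $1\le u\le U$ and repetitions are allowed, there are fewer than $3u$ strings $\sigma$ such that $\phi(\sigma)$ is a short combination of them.

Choose the values of $\phi$ uniformly and independently. For a given $u$, there are $q^{ru}$ choices of the vectors. Each choice has at most $(uq)^s\le2^b$ short combinations. There are at most $2^{3ub}$ choices of $3u$ distinct strings. By (4), the probability that the property fails for this $u$ is at most

$$q^{ru}\,2^{3ub}\,(2^b/q^r)^{3u}=(2^{6b}q^{-2r})^u\le2^{-2bu}.$$

The sum over $u\ge1$ is less than 1, which proves Claim 1.

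Let $W=F^m\times F^r$ and $c\equiv1$. A point $(a,v)\in W$ *lies over* $a$ and has *value* $v$. Let $\ell$ be an affine line in $F^m$. A *curve over $\ell$* is the graph $\{(a,g(a)):a\in\ell\}$ of a map $g:\ell\to F^r$ whose coordinates are polynomials of degree at most $D$ in an affine parameter of $\ell$. We identify the curve with $g$.

Let $\mathcal W$ consist of all curves over all lines. Each has $q$ points. Since $D+1\le q/2$, we get from (3) and (4) that

$$\log|\mathcal W|\le2m\log q+(D+1)r\log q\le2\log p+\tfrac52qb\le\nu.$$

So there are at most $n$ sets.

**Claim 2.** Let $g_1,\dots,g_k$ be curves over $\ell$. If $g_1(y),\dots,g_k(y)$ are linearly independent for some $y\in\ell$, then the union of the curves has at least $k(q-D)$ points.

Identify $\ell$ with $F$. Choose $k$ of the $r$ coordinates so that the $k\times k$ polynomial matrix $M(X)$, whose columns are $g_1,\dots,g_k$ restricted to these coordinates, is nonsingular at $y$. Then $\det M$ is a nonzero polynomial of degree at most $kD$.

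For $a\in\ell$, let $k_a$ be the number of distinct vectors among $g_1(a),\dots,g_k(a)$. Choose one representative column for each of these vectors, and subtract from every other column its representative. This leaves the determinant unchanged and makes $k-k_a$ columns divisible by $X-a$. Hence $(X-a)^{k-k_a}$ divides $\det M$. It follows that $\sum_a(k-k_a)\le kD$. The union has $\sum_ak_a$ points, so Claim 2 is proved.

We now define a random input. Fix $H\subseteq F$ with $|H|=h$. For each $y\in H^m$, choose a string $\sigma_y\in\{0,1\}^b$ uniformly and independently.

The points $y\in H^m$ are handled in a fixed order. For each $y$ there are $b$ *rounds*, numbered $j=0,\dots,b-1$. Round $j$ presents one element $x(y,j,\ell)$ for every line $\ell$ through $y$, in a fixed order. The list of this element consists of the curves $g$ over $\ell$ such that

$$g(y)=\phi(\tau)\ \text{ for some string $\tau$ that agrees with $\sigma_y$ in its first $j$ bits.}\tag{5}$$

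This list depends on the random strings only through those $j$ bits. Each point lies on $(q^m-1)/(q-1)$ lines, a number between $q^{m-1}$ and $2q^{m-1}$. By (3) and (4), the number of elements is at most $2h^mbq^{m-1}\le\nu q^{2m-2}\le p$.

**Claim 3.** Every such input has a cover of cost at most $q^m$.

By interpolation, there is a polynomial map $G:F^m\to F^r$, of degree less than $h$ in each variable, with $G(y)=\phi(\sigma_y)$ for all $y\in H^m$. Its total degree is at most $m(h-1)\le D$. Its restrictions to lines are therefore curves, and they satisfy (5). They all lie in the graph of $G$, which has $q^m$ points. This proves Claim 3.

Fix a deterministic online algorithm. Immediately after it has handled an element, *mark* the first selected curve in that element's list. Call the lexicographically first string $\tau$ satisfying (5) for this curve the *witness* of the element. The marked curve and the witness depend only on the bits used in the lists so far. The algorithm pays at least the size of the union of the marked curves, and this union never has more than $pq\le U$ points.

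Divide the rounds of each $y$ into *stages* of $2w$ consecutive rounds. Consider a stage with rounds $j_0,\dots,j_0+2w-1$. Condition on the strings of all earlier points and on the first $j_0$ bits of $\sigma_y$. This determines the union $\Lambda$ of the curves marked before the stage.

Call a string $\tau$ *old* if $\phi(\tau)$ is a short combination of values of points of $\Lambda$. By Claim 1, fewer than $3U$ strings are old.

Fix a line $\ell$ through $y$. Let $g_j$ and $\tau_j$ be the marked curve and the witness of $x(y,j,\ell)$. Call a round $j$ among the last $w$ of the stage *good* if $\tau_j$ is not old and differs from $\sigma_y$ in bit $j+1$.

**Claim 4.** The expected number of good rounds is at least $w/4$.

Let $j$ be one of the last $w$ rounds. If $\tau_j$ is old, then some old string agrees with $\sigma_y$ in bits $j_0+1,\dots,j_0+w$. This has probability at most $3U2^{-w}\le1/2$. The first $j$ bits of $\sigma_y$ determine $\tau_j$, and bit $j+1$ is independent of them. So $j$ is good with probability at least $1/4$, which proves Claim 4.

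**Claim 5.** If there are $\gamma$ good rounds, then the curves marked in the stage contain at least $\gamma q/12$ points that lie over $\ell-\{y\}$ and are not in $\Lambda$.

Assume $\gamma>0$. If $j<j'$ are good, then $\tau_{j'}$ agrees with $\sigma_y$ in bit $j+1$ and $\tau_j$ does not. Thus the witnesses of the good rounds are distinct.

Let $k$ be the rank of their images $\phi(\tau_j)=g_j(y)$. These images are nonzero, since the witnesses are not old. So $1\le k\le w\le\min\{s,U\}$. All $\gamma$ images are short combinations of $k$ basis vectors, and Claim 1 gives $\gamma<3k$.

Take $k$ good rounds with linearly independent vectors $g_j(y)$. By Claim 2, the union of their curves has at least $k(q-D)$ points. Each of these curves has at most $D$ points in $\Lambda$. Indeed, if $g_j$ had $D+1\le s$ such points, Lagrange interpolation would express $g_j(y)$ as a linear combination of their values, and $\tau_j$ would be old. Each curve also has just one point over $y$. The number of remaining points is at least

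$$k(q-2D-1)\ge kq/4\ge\gamma q/12.$$

Claim 5 is proved.

The sets $\ell-\{y\}$ are disjoint for different lines through $y$. By Claims 4 and 5, each stage therefore adds, in expectation, at least $q^{m-1}\cdot wq/48$ points to the union of the marked curves. There are $h^mb/(2w)$ stages. So every deterministic algorithm has expected cost at least $h^mbq^m/96$ on the random input.

Averaging over its random choices, the same holds for a randomized algorithm. Claim 3, together with (3) and (4), now gives

$$R(p,n)\ge\frac{h^mb}{96}\ge\frac{\nu q^{m-1}}{768\,(4m)^m}\ge\frac{\sqrt{p\nu}}{384\,(8m)^m}\ge\frac{\sqrt{p\log n}}{1536\,(16\mu)^{2\mu}}.$$

This completes the proof of Theorem 2. ∎

It remains to prove Theorem 3.

**Proof.** Fix $V$, and imagine that **SAMPLE**$(V)$ is run on the whole input. Write $z$ for the weight of the root. Weights never increase, and by (1) every positive weight is at least 1.

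**Claim 6.** At all times, $z\le en$.

We show that a chain $v$ of depth $j$ and slack $\beta$ has $z(v)\le e\,n^{2^j\beta}$. This is clear for leaves. Any other chain has at most $n^a/a!$ children with $|B_{j+1}-B_j|=a$, and these have slack $\beta-a2^{-j-1}$. By induction from the leaves,

$$z(v)^2\le\sum_{a\ge0}\frac{n^a}{a!}\,e\,n^{2^{j+1}\beta-a}=e^2n^{2^{j+1}\beta}.$$

The root has $j=0$ and $\beta=1$, so Claim 6 follows.

**Claim 7.** Suppose that, with probability $\pi$, the chain at depth $j$ of a random descent does not serve $x$. Then the update for $x$ lowers $z$ by at least $2^{-j}\pi z$.

For a chain $v$ of positive weight, let $\eta(v)\in[0,1]$ be the fraction of its weight that it loses. If $v$ is not a leaf, then (1) gives $(1-\eta(v))^2=1-E[\eta(u)]$, where $u$ is the child chosen by the descent. Hence $\eta(v)\ge E[\eta(u)]/2$. A chain that does not serve $x$ has $\eta=1$. Applying the inequality at depths $0,\dots,j-1$ proves Claim 7.

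Let $T$ be the set of eligible elements still to come. Define $\kappa(x)$ for each $x\in T$ as in Step 1, using the current $A$. Put

$$Q=\sum_{x\in T}\kappa(x),\qquad \Phi=2\ln(1+z)+\ln(1+Q/V).$$

Neither $Q$ nor $\Phi$ ever increases. Moreover, $0\le\Phi\le2\ln(1+en)+\ln(1+p)$.

**Claim 8.** Condition on the history of the procedure. If $z>0$ and $Q\ge V$, then the expected cost of the next iteration is at most $8V$ times the expected decrease of $\Phi$.

The next element is uniformly distributed in $T$. With $\bar\kappa=Q/|T|$, the expected cost is thus at most $2\bar\kappa$.

For $x\in T$ with $\kappa(x)>0$, let $j(x)$ be the least $j$ with $\theta_j\le\kappa(x)/2$. Since $\delta\le\kappa(x)\le V$, we have $1\le j(x)\le J$ and $2^{-j(x)}>\kappa(x)/(4V)$. Let $\pi(x)$ be the probability that the chain at depth $j(x)$ of the descent does not serve $x$. Summing over these $x$, put

$$\bar\pi=\frac1Q\sum_x\kappa(x)\pi(x).$$

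Suppose such an $x$ arrives, and let $z'$ be the new weight of the root. By Claim 7 and $z\ge1$, the first term of $\Phi$ falls by at least

$$\frac{2(z-z')}{1+z}\ge\frac{z-z'}{z}\ge\frac{\kappa(x)\pi(x)}{4V}.$$

Its expected decrease is therefore at least $\bar\kappa\bar\pi/(4V)$.

Next, $B_J$ is added to $A$ with probability $\bar\kappa/V$, and this event is independent of the descent. When it occurs, every $x\in T$ served by the chain at depth $j(x)$ loses at least half of its contribution to $Q$, because $B_{j(x)}\subseteq B_J$. So $Q$ falls in expectation by at least $(\bar\kappa/V)(1-\bar\pi)Q/2$. Since $V+Q\le2Q$, the second term of $\Phi$ falls in expectation by at least $\bar\kappa(1-\bar\pi)/(4V)$.

The two bounds sum to $\bar\kappa/(4V)$, which proves Claim 8.

Once $Q<V$, the remaining iterations have total expected cost at most $2V$, because no $\kappa(x)$ ever increases. Summing Claim 8 over the earlier iterations, we find that the expected cost of **SAMPLE**$(V)$ is at most

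$$\big(16\ln(1+en)+8\ln(1+p)+2\big)V.$$

**RGSCA** uses only initial parts of the runs with $V<2\,Opt(I)$. These values of $V$ sum to at most $4\,Opt(I)$, and the theorem follows. ∎

## 4 Concluding Remarks

### 4.1 Possible Improvements

First, Theorem 2 says nothing when $n$ is bounded by a polynomial in $p$. Theorem 1 gives the ratio $O(\sqrt{p\log p})$ there, and we do not know whether the exponent $1/2$ is needed. Even for larger $n$, we do not know whether the factor $(16\mu)^{2\mu}$ can be replaced by an absolute constant. It arises mainly because the hidden polynomial is prescribed at only $h^m$ of its $q^m$ points.

Second, our algorithms use exhaustive enumeration. If a bound $V\ge Opt(I)$ is supplied and $t$ is fixed, then **FOLLOW**$(V,t)$ runs in polynomial time. By (2), its expected cost is at most $(p/t+2+(t-1)\log n)V$, close to the offline guarantee for $\mathcal S^t$ when $V$ is close to $Opt(I)$ and $p$ is much larger than $\log n$. Theorem 1, however, needs $t$ to grow.

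Third, we have required every element to be covered. An online version of the partial covers of [5] would need a rule saying when an element may be abandoned, and we have not studied one.

### 4.2 Conclusion

For full covers, the ratio $p$ of Chen and Ding is exactly what a deterministic online algorithm can guarantee when $n\ge p$. With randomization and unrestricted time, their collection $\mathcal W^t$ lowers the online ratio to $O(\sqrt{p\log n})$. This is optimal up to a factor depending on $\varepsilon$ when $p^\varepsilon\le\log n\le p$, and no fixed power of $\log n$ permits a smaller exponent of $p$. In uniformly random order, again with unrestricted time, the ratio is $O(\log np)$.
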